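# The Gap Between Conic Co-Optimal Transport and Conic Gromov-Wasserstein Distances for Euclidean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conic Gromov-Wasserstein distance (CGW) can be estimated through a relaxation, conic Co-Optimal Transport (CCOT), which matches the rows and columns of two distance matrices independently. We ask how much this relaxation loses on Euclidean data, where its balanced counterpart loses nothing. The answer depends on the ratio $R$ between the diameter of the data and the length scale of the cone. For $R$ below a constant multiple of $d^{-1/2}$, the relaxation is exact in $\mathbb R^d$, although the known positive-definiteness criterion does not apply. On the line, it loses at most a universal factor at every scale. In the plane, it comes arbitrarily close to the largest gap possible for any symmetric networks. For data which are not concentrated near a hyperplane, we determine the worst-case ratio CGW/CCOT up to constants: it is $R^{1/3}$ in dimension two, $R^{1/2}(\log R)^{-1/4}$ in dimension three, and $R^{1/2}$ in every higher dimension. Large ratios require the data to lie close to a quadric.

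## 1. Introduction

The Gromov-Wasserstein (GW) distance [9] compares metric measure spaces by minimizing a quadratic function of a coupling. A common way to approach this problem is to let the two copies of the coupling vary independently, which gives the bilinear problem of Co-Optimal Transport [10]. For Euclidean distances and squared loss, the two problems have the same value. This is because the GW objective is concave on the set of couplings [8], so that an argument of Konno [5] applies; see [10, 11] and the recent account [14].

The *conic* GW distance $\mathsf{CGW}_\delta$ of Séjourné, Vialard and Peyré [11] also allows mass to be created and destroyed, at a price set by a length scale $\delta$. Antony Oliver, Hartman and Needham [1] express it through semi-couplings, introduce the corresponding relaxation $\mathsf{CCOT}_\delta$, and base their algorithm for $\mathsf{CGW}_\delta$ on that relaxation. They prove $\mathsf{CCOT}_\delta\le\mathsf{CGW}_\delta$, with equality when a certain kernel is positive definite [1, Section 5.4]; a related criterion appears in [11]. They also observe numerically that the two semi-couplings merge for random point clouds with squared Euclidean distances [1, Section 6.2].

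The positive-definiteness criterion is very restrictive for metric spaces (Remark 3.2), and we know of no earlier estimate of the gap when it fails. This paper addresses the following question.

> For Euclidean data, by what factor can $\mathsf{CCOT}_\delta$ underestimate $\mathsf{CGW}_\delta$, and which shapes are responsible?

The relevant geometry is classical. A pair of matchings only compares distances between a row copy and a column copy of the data, so it treats the data as a complete bipartite framework. Such frameworks can flex when their vertices lie on a quadric, as shown by Bolker and Roth [2]. The finite form of this flex is Ivory's theorem on confocal quadrics [4, 12]. The flex pushes the two copies to opposite sides of the quadric. Exact marginal constraints prevent the balanced relaxation from profiting from this motion. The conic relaxation can hide it by a small change of weights.

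The paper is organized as follows. Throughout, $D$ bounds the diameters of the data and $R=D/(2\delta)$.

**Section 2** fixes notation and recalls the two distances.

**Section 3** treats coarse scales.

- **Exactness.** For subsets of $\mathbb R^d$, the distances agree whenever $\delta\ge C\sqrt d\,D$, with $C$ an absolute constant (Theorem 3.1). The threshold does not depend on the number of points or on their weights.

**Section 4** gives comparisons which hold at all scales.

- **The Plane.** Symmetric probability networks satisfy $\mathsf{CGW}_\delta^2\le4\delta^2+\frac12\mathsf{CCOT}_\delta^2$. There are planar point clouds with $\mathsf{CCOT}_\delta$ arbitrarily close to $0$ and $\mathsf{CGW}_\delta$ arbitrarily close to $2\delta$ (Theorem 4.1).
- **The Line.** For subsets of $\mathbb R$, the distances agree up to an absolute factor (Theorem 4.4).

**Section 5** contains the main result.

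- **Sharp Rates.** For quantitatively full-dimensional data in $\mathbb R^d$, the largest possible ratio $\mathsf{CGW}_\delta/\mathsf{CCOT}_\delta$ has, as $R\to\infty$, the order
$$
w_d(R):=\begin{cases}R^{1/3}&d=2,\\ R^{1/2}(\log R)^{-1/4}&d=3,\\ R^{1/2}&d\ge4\end{cases}\tag{1.1}
$$
(Theorem 5.2).
- **Quadrics.** If one of the measures is fixed and does not lie on a quadric, the ratio stays bounded as $\delta\to0$ (Corollary 5.4).

## 2. Background on Conic Transport Distances

### 2.1. Notation

- A **Euclidean mm-space** $\mathcal M_X$ in $\mathbb R^d$ is a compact set $X\subset\mathbb R^d$ with a Borel probability measure $\mu_X$ and the kernel $\omega_X(x,x')=|x-x'|$. We do not require full support.
- For a finite signed measure $\xi$ on $X\times Y$, the marginals are $\xi_X,\xi_Y$, and $\|\xi\|$ is the total variation norm.
- For continuous symmetric kernels, $K\preceq L$ means that $L-K$ is positive semidefinite. If $L\succeq0$, we put $\|\xi\|_L^2=\iint L\,d\xi\,d\xi$.
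- We put $\ell(t)=\min(t^2,1)$. Note that $\ell(s+t)\le2\ell(s)+2\ell(t)$.
- The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute in Sections 3 and 4. In Section 5 they may depend on $d$ and on a parameter $\kappa$.

### 2.2. The CGW and CCOT Distances

Let $\Omega$ be either of the two standard profiles, $\Omega(z)=\cos(\min(z,\pi/2))$ or $\Omega(z)=e^{-z^2}$. In both cases $\Omega(z)$ and $(1-\Omega(z))/z^2$ are nonincreasing, and
$$
\tfrac13\ell(z)\le1-\Omega(z)\le\ell(z).\tag{2.1}
$$

A **semi-coupling** [3] of $\mu_X$ and $\mu_Y$ is a pair of positive measures $(\gamma_0,\gamma_1)$ on $X\times Y$ with $(\gamma_0)_X=\mu_X$ and $(\gamma_1)_Y=\mu_Y$. Let $\mathcal S$ be the set of their geometric means $\sigma=\sqrt{\gamma_0\gamma_1}$, defined through densities with respect to any dominating measure. By Cauchy-Schwarz,
$$
\sigma(E\times F)\le\sqrt{\mu_X(E)\mu_Y(F)}\le 1.\tag{2.2}
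$$
Define the bilinear form
$$
\mathbf B(\sigma,\sigma')=\iint\Omega\left(\frac{|\omega_X(x,x')-\omega_Y(y,y')|}{2\delta}\right)d\sigma(x,y)\,d\sigma'(x',y').
$$
The loss formulas of [1, Sections 3.2 and 5.2] give the following expressions, which may be taken as definitions:
$$
\mathsf{CGW}_\delta^2=8\delta^2\Big(1-\sup_{\sigma\in\mathcal S}\mathbf B(\sigma,\sigma)\Big),\qquad
\mathsf{CCOT}_\delta^2=8\delta^2\Big(1-\sup_{\sigma,\sigma'\in\mathcal S}\mathbf B(\sigma,\sigma')\Big).\tag{2.3}
$$
They apply to all **probability measure networks**, in which $\omega_X$ and $\omega_Y$ are bounded measurable kernels.

For Euclidean mm-spaces the suprema are attained. Indeed, along a maximizing sequence we may take weak limits of $\gamma_0$, $\gamma_1$ and $\sigma$. The inequalities $2\sigma\le t\gamma_0+t^{-1}\gamma_1$, $t>0$, persist, so the limit of the geometric means is at most the geometric mean of the limits. The form $\mathbf B$ is continuous and monotone.

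**Convention 2.1.** We work with probability measures. For masses $m_X,m_Y$, each squared distance equals $4\delta^2(m_X-m_Y)^2$ plus $m_Xm_Y$ times its value for the normalized measures. Our equalities and multiplicative upper bounds therefore extend to arbitrary masses. Unless $\delta$ is displayed, proofs use units of length in which $2\delta=1$, so that $D=R$.

## 3. Exactness at Coarse Scales

Call $(\sigma,\sigma')\in\mathcal S^2$ **separately optimal** if $\mathbf B(\sigma,\sigma')>0$ and each entry maximizes $\mathbf B$ when the other is held fixed. Every optimal pair for CCOT has this property.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal M_X,\mathcal M_Y$ be Euclidean mm-spaces in $\mathbb R^d$ of diameter at most $D$, and let $\delta\ge C_0\sqrt d\,D$. Then every separately optimal pair satisfies $\sigma=\sigma'$. In particular, $\mathsf{CCOT}_\delta=\mathsf{CGW}_\delta$.*

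**Remark 3.2.** In this regime $\mathbf B$ is typically indefinite, so the criterion of [1] does not apply. Suppose that $a=|x-x'|$ and $b=|y-y'|$ satisfy $0<a<b\le\frac12$. For $\xi=(\delta_x-\delta_{x'})\otimes(\delta_y+\delta_{y'})$, strict convexity of $1-\Omega$ on $[0,\frac12]$ gives
$$
\mathbf B(\xi,\xi)=4\big(1+\Omega(b)-\Omega(a)-\Omega(b-a)\big)<0.
$$

The proof of the theorem rests on two lemmas. The first confines the negative part of $\mathbf B$ to the marginals of $\sigma-\sigma'$. The second uses optimality to control weighted versions of these marginals.

We will use the following consequence of the Schur product theorem:
$$
\pm K_1\preceq L_1\ \text{ and }\ \pm K_2\preceq L_2\quad\Longrightarrow\quad\pm K_1K_2\preceq L_1L_2.\tag{3.1}
$$
To see this, expand $(L_1+K_1)(L_2\pm K_2)+(L_1-K_1)(L_2\mp K_2)$.

Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and set $M=D/\mathbb E|u_1|$. Comparison with a Gaussian vector gives $D\le M\le\sqrt{\pi d/2}\,D$. Define the kernels
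$$
a=|x-x'|,\qquad b=|y-y'|,\qquad P_X=1-\frac aM,\qquad P_Y=1-\frac bM,\qquad P=P_XP_Y.
$$
The norm $\|\cdot\|_P$ is a variant of distance covariance, and the half-space argument below is standard in that theory [7].

**Lemma 3.3.** *For every integer $n\ge0$,*
$$
\pm a^n\preceq2(2M)^nP_X,\qquad\pm b^n\preceq2(2M)^nP_Y.
$$
*Moreover, $P_X^2\preceq18P_X$ and $P_Y^2\preceq18P_Y$, and $\|\xi\|_P=0$ only if $\xi=0$.*

*Proof.* Let $\zeta$ be a signed measure on $[0,1]$ of total mass $m$, and put $F(t)=\zeta([0,t])-m/2$. Then $\zeta-\frac m2(\delta_0+\delta_1)$ is the distributional derivative of $F\mathbf 1_{[0,1)}$. For $f\in C^2[0,1]$, integration by parts gives
$$
\begin{aligned}
\iint f(|s-t|)\,d\zeta\,d\zeta={}&-2f'(0)\|F\|_2^2-\iint f''(|s-t|)F(s)F(t)\,ds\,dt\\
&-m\int F(t)\big(f'(t)-f'(1-t)\big)dt+\frac{m^2}2\big(f(0)+f(1)\big).
\end{aligned}
$$
For $f(t)=1-t$, this equals $2\|F\|_2^2+m^2/2$. For $f(t)=t^n$, the Schur test bounds its absolute value by $2n\|F\|_2^2+n|m|\|F\|_2+m^2$. Hence
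$$
\pm|s-t|^n\preceq2^{n+1}(1-|s-t|)\quad\text{on }[0,1].
$$

The projection of $X$ in any direction $u$ lies in an interval of length $D$. Rescale the last inequality to that interval and average over $u$. Since $\mathbb E|u_1|^n\ge(\mathbb E|u_1|)^n$, we obtain the bound on $a^n$. Expanding $P_X^2=1-2a/M+a^2/M^2$ gives the bound on $P_X^2$. The same arguments apply to $Y$.

Finally, $1-|s-t|$ is the probability that a uniform point of $[0,1]$ does not separate $s$ from $t$. Thus $\|\xi\|_P^2$ is an integral of $\xi(H\times H')^2$ over pairs of half-spaces. If it vanishes, then the image of $\xi$ under $(x,y)\mapsto(u\cdot x,u'\cdot y)$ is zero for almost all $u,u'$. The Fourier transform of $\xi$ therefore vanishes. $\square$

The next proof uses the entropic form of the Hellinger-Kantorovich problem [6]. We derive the two inequalities that we need.

**Lemma 3.4.** *Let $h>0$ be continuous on $X\times Y$, and let $\sigma$ maximize $\int h\,d\sigma$ over $\mathcal S$, with value $A$. For $\sigma'\in\mathcal S$, put $\xi=\sigma-\sigma'$ and $e=\int h\,d\xi$. Then*
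$$
\|(h\xi)_X\|^2\le25Ae\qquad\text{and}\qquad\|(h\xi)_Y\|^2\le25Ae.
$$

*Proof.* Both norms are at most $2A$, so we may assume $e\le A/2$. Put $A'=A-e$. For a probability measure $\pi$ on $X\times Y$, define
$$
J(\pi)=\int\log h\,d\pi-\tfrac12\mathrm{KL}(\pi_X|\mu_X)-\tfrac12\mathrm{KL}(\pi_Y|\mu_Y).
$$
If $\pi_X=f\mu_X$ and $\pi_Y=g\mu_Y$, then $(\pi/f,\pi/g)$ can be enlarged to a semi-coupling. Jensen's inequality gives $A\ge\int h(fg)^{-1/2}d\pi\ge\exp J(\pi)$. Thus $J\le\log A$ everywhere.

Now take $\pi=h\sigma/A$ and $\pi'=h\sigma'/A'$, where $\sigma'=\sqrt{\gamma_0'\gamma_1'}$. Relative entropy decreases under taking marginals, so
$$
J(\pi')\ge\int\log h\,d\pi'-\tfrac12\mathrm{KL}(\pi'|\gamma_0')-\tfrac12\mathrm{KL}(\pi'|\gamma_1')=\log A'.
$$
Likewise $J(\pi)\ge\log A$. Let $\bar\pi=(\pi+\pi')/2$. By Pinsker's inequality,
$$
J(\bar\pi)-\frac{J(\pi)+J(\pi')}2\ge\frac{\mathrm{KL}(\pi_X|\bar\pi_X)+\mathrm{KL}(\pi'_X|\bar\pi_X)}4\ge\frac{\|\pi_X-\pi_X'\|^2}{16}.
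$$
Consequently $\|\pi_X-\pi_X'\|^2\le8\log(A/A')\le16e/A$, and
$$
\|(h\xi)_X\|\le A\|\pi_X-\pi'_X\|+e\le5\sqrt{Ae}.
$$
The argument for $Y$ is identical. $\square$

*Proof of Theorem 3.1.* By choosing $C_0$ large, we may assume that $M$ is below any prescribed absolute constant. Then $k=\Omega(|a-b|)$ lies in $[\frac12,1]$ and has an expansion
$$
k=1-c_2(a-b)^2+\sum_{n\ge4}c_n(a-b)^n,\qquad c_2\in\{\tfrac12,1\},\quad|c_n|\le1.
$$
Lemma 3.3 and (3.1) give $\pm(a-b)^n\preceq4(4M)^nP$. Therefore
$$
\pm(k-1)\preceq CM^2P,\qquad\pm\big(k-1+c_2(a-b)^2\big)\preceq CM^4P.\tag{3.2}
$$
We also have the identity
$$
-(a-b)^2=2M^2P+2M^2-(2M^2P_X+a^2)-(2M^2P_Y+b^2).
$$
It follows that every signed measure $\xi$ satisfies
$$
\mathbf B(\xi,\xi)\ge\tfrac12M^2\|\xi\|_P^2-CM^2\big(\|\xi_X\|_{P_X}^2+\|\xi_Y\|_{P_Y}^2\big).\tag{3.3}
$$

Let $(\sigma,\sigma')$ be separately optimal. Put $\xi=\sigma-\sigma'$ and $h=\int k(\cdot,z)\,d\sigma'(z)$, and let $e=\mathbf B(\xi,\sigma')\ge0$. Optimality of $\sigma'$ gives $\mathbf B(\sigma,\xi)\le0$, so
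$$
\mathbf B(\xi,\xi)\le-e.\tag{3.4}
$$
Comparing $\sigma'$ with $\mu_X\otimes\mu_Y\in\mathcal S$ shows that its mass $m'$ is at least $\frac12$.

Write $h=m'(1+g)$. By (3.2) and polarization, $|\int g\,d\zeta|\le CM^2\|\zeta\|_P$ for every signed measure $\zeta$. Equivalently, $g\otimes g\preceq CM^4P$. Hence
$$
\|(g\xi)_X\|_{P_X}^2=\iint(g\otimes g)P_X\,d\xi\,d\xi\le CM^4\iint P_X^2P_Y\,d\xi\,d\xi\le CM^4\|\xi\|_P^2.
$$
Now $\xi_X=(h\xi)_X/m'-(g\xi)_X$, and $\|\cdot\|_{P_X}\le\|\cdot\|$. Lemma 3.4 therefore gives
$$
\|\xi_X\|_{P_X}^2\lesssim e+M^4\|\xi\|_P^2,
$$
and the same bound holds for $\xi_Y$. Substituting into (3.3) and using (3.4), we find
$$
0\ge(1-CM^2)e+\big(\tfrac12M^2-CM^6\big)\|\xi\|_P^2.
$$
For small $M$, this forces $\xi=0$. $\square$

**Corollary 3.5.** *Euclidean mm-spaces in $\mathbb R^d$ of diameter at most $D$ satisfy*
$$
\mathsf{CGW}_\delta\le\max\big(1,C_0\sqrt d\,D/\delta\big)\,\mathsf{CCOT}_\delta\qquad\text{for all }\delta>0.
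$$

*Proof.* The monotonicity properties of $\Omega$ show that $\mathsf{CGW}_\delta$ is nondecreasing in $\delta$ and that $\mathsf{CCOT}_\delta/\delta$ is nonincreasing. Apply Theorem 3.1 at the scale $\max(\delta,C_0\sqrt d\,D)$. $\square$

## 4. Comparisons at All Scales

### 4.1. The Largest Gap Occurs in the Plane

For unit vectors $u,u'$ and $r,s>0$, we have
$$
|ru-su'|^2=(r-s)^2+rs\,|u-u'|^2.\tag{4.1}
$$
The symmetry of this expression in $r$ and $s$ is Ivory's theorem for concentric spheres. When $r\approx s$, it implies that moving one point outward and the other inward by the same small amount has little effect on their distance, unless the points are close together.

**Theorem 4.1.** *Probability measure networks with symmetric kernels satisfy*
$$
\mathsf{CGW}_\delta^2\le4\delta^2+\tfrac12\mathsf{CCOT}_\delta^2.
$$
*For all $\delta,\varepsilon>0$, there are finite sets $X,Y\subset\mathbb R^2$ of equal size, with uniform measures, such that*
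$$
\mathsf{CCOT}_\delta\le\varepsilon\delta\qquad\text{and}\qquad\mathsf{CGW}_\delta\ge(2-\varepsilon)\delta.
$$

*Proof.* By concavity, the average of two semi-couplings has geometric mean $\bar\sigma\ge(\sigma+\sigma')/2$. Since $\mathbf B$ is symmetric and has a nonnegative kernel, $\mathbf B(\bar\sigma,\bar\sigma)\ge\frac12\mathbf B(\sigma,\sigma')$. The first claim follows from (2.3).

For the second, choose distinct unit vectors $u_1,\dots,u_N\in\mathbb R^2$ whose chord lengths $L_{aa'}=|u_a-u_{a'}|$, $a<a'$, are all different. For $1\le a,j\le N$, put
$$
x_{aj}=\big(1+(j+\tfrac12)\eta\big)u_a,\qquad y_{aj}=(1+j\eta)u_a.
$$
Take $\delta=\eta^{3/2}$, and let $\eta\to0$ with $N$ fixed. By (4.1), for $a\ne a'$,
$$
|(1+s\eta)u_a-(1+t\eta)u_{a'}|=L_{aa'}\Big(1+\frac{s+t}2\eta\Big)+O_N(\eta^2).\tag{4.2}
$$

Let $\sigma$ match $x_{aj}$ with $y_{a,j+1}$ for $j<N$, and let $\sigma'$ match $x_{aj}$ with $y_{aj}$, each match having mass $N^{-2}$. Both measures are dominated by elements of $\mathcal S$. By (4.2), the kernel of $\mathbf B$ tends to $1$ on pairs of these matches which lie on different rays. Thus
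$$
\liminf_{\eta\to0}\mathbf B(\sigma,\sigma')\ge(1-1/N)^2.
$$

Now let $\sigma\in\mathcal S$ be arbitrary. The kernel at $\big((x_{aj},y_{bl}),(x_{a'j'},y_{b'l'})\big)$ tends to zero unless one of the following holds:

1. $(a',b')=(a,b)$;
2. $(a',b')=(b,a)$;
3. $b=a$, $b'=a'$, and $(l-j)+(l'-j')=1$.

By (2.2), $\sigma$ gives mass at most $1/N$ to each pair of rays $(a,b)$. The first two cases therefore contribute at most $2/N$. In the third case, $l-j$ and $l'-j'$ have opposite parity, and such pairs have $\sigma\otimes\sigma$-measure at most $\frac12$. Hence
$$
\limsup_{\eta\to0}\ \sup_{\sigma\in\mathcal S}\mathbf B(\sigma,\sigma)\le\frac12+\frac2N.
$$
Choose $N$ large, then $\eta$ small, and rescale to the prescribed $\delta$. $\square$

The same proof applies to squared Euclidean distances, which are the kernels used in [1, Section 6.2].

### 4.2. Reduction to Random Triples

The remaining upper bounds use a probabilistic description of a good pair of semi-couplings. It records a point $x$, its row image $y$, and its column image $y'$. For triples $Z_i=(x_i,y_i,y_i')$, write
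$$
\Delta(Z_1,Z_2)=\big|\,|y_1-y_2'|-|x_1-x_2|\,\big|.
$$

**Definition 4.2.** An **$\varepsilon$-triple** is a random element $Z=(x,y,y')$ of $X\times Y\times Y$ such that $x$ has law $\mu_X$ and, for independent copies $Z_1,Z_2$,
$$
\mathbb E\,\ell(\Delta(Z_1,Z_2))\le\varepsilon^2,\qquad\|\mathrm{law}(y)-\mathrm{law}(y')\|\le\varepsilon.
$$

**Lemma 4.3.** *Let $2\delta=1$. For every $\varepsilon>C\cdot\mathsf{CCOT}$, there is an $\varepsilon$-triple such that*
$$
\mathsf{CGW}^2\lesssim\varepsilon^2+\mathbb E\,\ell\big(|y_1-y_2|-|x_1-x_2|\big)\lesssim\varepsilon^2+\mathbb E\,\ell(|y-y'|).\tag{4.3}
$$
*For every $\varepsilon>C\cdot\mathsf{CGW}$, there is an $\varepsilon$-triple with $y=y'$.*

*Proof.* Take optimal semi-couplings $(\gamma_0,\gamma_1)$ and $(\gamma_0',\gamma_1')$, and put $t=\mathsf{CCOT}$. Their geometric means have masses $m,m'\ge1-t^2/2$. Thus $r=(\sqrt{\gamma_0}-\sqrt{\gamma_1})^2$ has mass at most $t^2$. Pointwise comparison of densities and Cauchy-Schwarz give
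$$
\gamma_0\le2\sigma+r,\qquad\sigma\le2\gamma_0+r,\qquad\|\gamma_0-\gamma_1\|\le2t,
$$
and likewise for the primed measures.

Glue $\gamma_0$ and $\gamma_0'$ along $\mu_X$ to obtain $Z$. The laws of $y$ and $y'$ are within $2t$ of $\mu_Y$. By (2.1), the integral of $\ell(\Delta)$ against $\sigma\otimes\sigma'$ is $O(t^2)$. Since $\ell\le1$, so is its integral against $\gamma_0\otimes\gamma_0'$. Hence $Z$ is an $\varepsilon$-triple.

Testing CGW with $\sigma$ gives
$$
\mathsf{CGW}^2\le2(1-m^2)+2\iint\ell\big(|y_1-y_2|-|x_1-x_2|\big)\,d\sigma\,d\sigma.
$$
Together with $\sigma\le2\gamma_0+r$, this proves the first inequality in (4.3). The second is the triangle inequality. For the last claim, use an optimal semi-coupling for CGW twice and take $y'=y$. $\square$

### 4.3. The Line

**Theorem 4.4.** *There is an absolute constant $C$ such that $\mathsf{CGW}_\delta\le C\cdot\mathsf{CCOT}_\delta$ for all Euclidean mm-spaces in $\mathbb R$ and all $\delta>0$.*

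*Proof.* Take an $\varepsilon$-triple satisfying (4.3). Since $\mathsf{CGW}^2\le2$, we may assume $\varepsilon\le1/50$.

Draw six independent copies and order them by their $x$-coordinates. Color each pair $i<j$ by the sign of $y_i-y_j'$, counting zero as positive. Every two-coloring of $K_6$ has a monochromatic triangle $i<j<l$. For this triangle, the identity
$$
y_j-y_j'=(y_i-y_j')+(y_j-y_l')-(y_i-y_l')
$$
bounds $|y_j-y_j'|$ by the sum of the three corresponding errors $\Delta$. Therefore
$$
\mathbb P(|y-y'|>150\varepsilon)^6\le30\,\mathbb P(\Delta(Z_1,Z_2)>50\varepsilon)\le\frac{30}{2500}<2^{-6}.
$$
By Markov's inequality, we can fix a value $Z_0$ such that
$$
|y_0-y_0'|\le150\varepsilon,\qquad\mathbb E\,\ell(\Delta(Z,Z_0))+\mathbb E\,\ell(\Delta(Z_0,Z))\le4\varepsilon^2.
$$
Translate $X$ and $Y$ so that $x_0=y_0=0$. These bounds provide signs $s(Z),s'(Z)\in\{\pm1\}$ with
$$
\mathbb E\,\ell(y-sx)+\mathbb E\,\ell(y'-s'x)\lesssim\varepsilon^2.\tag{4.4}
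$$

Put $K(x_1,x_2)=\min(\ell(2x_1),\ell(2x_2))$, which is a positive semidefinite kernel. Since $\big||x_1+x_2|-|x_1-x_2|\big|=2\min(|x_1|,|x_2|)$, we have
$$
I(s,s'):=\mathbb E\,\ell\big(|s_1x_1-s_2'x_2|-|x_1-x_2|\big)=\tfrac12\mathbb E\big[(1-s_1s_2')K(x_1,x_2)\big].
$$
By (4.4), $I(s,s')\lesssim\varepsilon^2$. Positive semidefiniteness gives $I(s,s)+I(s',s')\le2I(s,s')$, so $I(s,s)\lesssim\varepsilon^2$. Now (4.4) and the first inequality of (4.3) yield $\mathsf{CGW}\lesssim\varepsilon$. $\square$

## 5. Sharp Rates at Fine Scales

**Definition 5.1.** A Euclidean mm-space $\mathcal M_X$ in $\mathbb R^d$ is **$\kappa$-thick at scale $D$** if every affine hyperplane $H$ satisfies
$$
\mu_X\{x:\operatorname{dist}(x,H)\ge\kappa D\}\ge\kappa.
$$
Let $\mathsf{Gap}_{d,\kappa}(R)$ be the least constant $G$ such that $\mathsf{CGW}_\delta\le G\cdot\mathsf{CCOT}_\delta$ whenever $X,Y\subset\mathbb R^d$ have diameter at most $D=2\delta R$ and $\mathcal M_X$ is $\kappa$-thick at that scale.

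Thickness places no restriction on atoms or densities, and it is required of only one of the two spaces.

**Theorem 5.2.** *For each $d\ge2$ there is $\kappa_d>0$ such that, for $0<\kappa\le\kappa_d$ and all sufficiently large $R$,*
$$
\mathsf{Gap}_{d,\kappa}(R)\asymp w_d(R),
$$
*with $w_d$ as in (1.1). The implied constants depend only on $d$ and $\kappa$.*

The rate comes from balancing two costs. Hiding a unit displacement in a shell of width $w$ costs $w^{-2}$ in mass variation. The width of the shell causes a distortion cost $\Phi_d(w/R)$, where
$$
\Phi_2(t)=t,\qquad\Phi_3(t)=t^2\log(1/t),\qquad\Phi_d(t)=t^2\quad(d\ge4).
$$
This distortion comes mainly from nearby pairs when $d=2$, from distant pairs when $d\ge4$, and equally from all scales when $d=3$. The two costs agree at $w=w_d(R)$:
$$
\Phi_d\big(w_d(R)/R\big)\asymp w_d(R)^{-2}.\tag{5.1}
$$
We first show that every good pair of matchings is close to a flex of a quadric, and then prove the two bounds.

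### 5.1. Affine Structure of Good Matchings

Assume $2\delta=1$, $R\ge1$ and $0\in X$. Let $\mathbb B$ be the closed ball of radius $R$ about $0$. Thickness implies that every affine function $\lambda$ satisfies
$$
\mu_X\Big\{|\lambda|\ge\frac\kappa4\sup_{\mathbb B}|\lambda|\Big\}\ge\kappa.\tag{5.2}
$$
Indeed, if $R|\nabla\lambda|\le\frac14\sup_{\mathbb B}|\lambda|$, the inequality inside the braces holds on all of $\mathbb B$. Otherwise, apply thickness to the zero set of $\lambda$.

**Lemma 5.3.** *Let $\mathcal M_X$ be $\kappa$-thick, and let $Z$ be an $\varepsilon$-triple with $0<\varepsilon\le\varepsilon_0(d,\kappa)$. There are affine maps $T,T'$ with linear parts $G,G'$, a polynomial $f$ of degree at most two, and a function $\theta(Z)$ with $\varepsilon\le\theta\lesssim R$, such that*
$$
\|G\|+\|G^{-1}\|+\|G'\|\lesssim1,\qquad\|G^\top G'-I\|\lesssim\varepsilon/R,\tag{5.3}
$$
$$
|y-Tx|+|y'-T'x|+|f(x)|/R\lesssim\theta,\qquad\mathbb E\,\ell(\theta)\lesssim\varepsilon^2.\tag{5.4}
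$$
*Put $v=T-T'$ and $V=\sup_{\mathbb B}|v|$. Then $V^2\lesssim\varepsilon R$, and for $p,q\in\mathbb B$,*
$$
\nabla f(p)=2G^\top v(p)+O(\varepsilon),\tag{5.5}
$$
$$
|Tp-T'q|^2-|p-q|^2=f(p)-f(q)+|v(q)|^2+O(\varepsilon|p-q|).\tag{5.6}
$$

*Proof.* We locate points by their distances to a few anchors. Draw independent copies $Z_0,\dots,Z_d$ and $\bar Z_0,\dots,\bar Z_d$. With probability at least $\kappa^{2d}$, in both families each $x$-coordinate after the first is at distance at least $\kappa R$ from the affine span of its predecessors. By Markov's inequality, we can fix anchors with this property for which $\ell(\Delta(Z_i,\bar Z_j))\lesssim\varepsilon^2$ for all $i,j$, and for which
$$
\theta(Z):=\varepsilon+\sum_i\Delta(Z_i,Z)+\sum_j\Delta(Z,\bar Z_j)
$$
satisfies $\mathbb E\,\ell(\theta)\lesssim\varepsilon^2$. For small $\varepsilon_0$, it follows that $\Delta(Z_i,\bar Z_j)\lesssim\varepsilon$.

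Let $\mathbf X,\mathbf Y,\mathbf U,\mathbf W$ be the $d\times d$ matrices with respective columns
$$
x_i-x_0,\qquad y_i-y_0,\qquad\bar x_j-\bar x_0,\qquad\bar y_j'-\bar y_0'.
$$
An error $\Delta$ in a distance changes its square by at most $2R\Delta$. The identity
$$
2\langle p-p_0,q-q_0\rangle=|p-q_0|^2+|p_0-q|^2-|p-q|^2-|p_0-q_0|^2
$$
therefore gives
$$
\begin{aligned}
\mathbf Y^\top\mathbf W&=\mathbf X^\top\mathbf U+O(\varepsilon R),\\
\mathbf W^\top(y-y_0)&=\mathbf U^\top(x-x_0)+O(\theta R),\\
\mathbf Y^\top(y'-\bar y_0')&=\mathbf X^\top(x-\bar x_0)+O(\theta R).
\end{aligned}
$$
All four matrices have norm $O(R)$, and $|\det\mathbf X|,|\det\mathbf U|\ge(\kappa R)^d$. Thus the singular values of $\mathbf X$ and $\mathbf U$ are comparable to $R$. By the first equation, so are those of $\mathbf Y$ and $\mathbf W$. Define
$$
Tp=y_0+\mathbf W^{-\top}\mathbf U^\top(p-x_0),\qquad T'p=\bar y_0'+\mathbf Y^{-\top}\mathbf X^\top(p-\bar x_0).
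$$
Since $G^\top G'=\mathbf U(\mathbf Y^\top\mathbf W)^{-1}\mathbf X^\top$, we obtain (5.3).

Put $\Pi(p,q)=|Tp-T'q|^2-|p-q|^2$ and $f=\Pi(\cdot,\bar x_0)$. The last two matrix equations give the bounds on $y-Tx$ and $y'-T'x$ in (5.4). The bound on $f(x)$ then follows from $\Delta(Z,\bar Z_0)\le\theta$. For $p,q\in\mathbb B$,
$$
\nabla_p\Pi(p,q)-\nabla f(p)=-2(G^\top G'-I)(q-\bar x_0)=O(\varepsilon).
$$
Taking $q=p$ proves (5.5). Integrating from $q$ to $p$ proves (5.6).

Finally, $\Pi(x_0,x)=O(\theta R)$ and $f(x_0)=O(\varepsilon R)$. Thus (5.6) gives $|v(x)|^2\lesssim\theta R$. By (5.2), we have $|v(x)|\gtrsim V$ with probability at least $\kappa$. By (5.4), we have $\theta\lesssim\varepsilon$ with probability greater than $1-\kappa$. These events intersect, so $V^2\lesssim\varepsilon R$. $\square$

For a triple satisfying (4.3), the lemma gives
$$
\mathsf{CGW}\lesssim\varepsilon+\min(V,1).\tag{5.7}
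$$

**Corollary 5.4.** *Suppose that $X\subset\mathbb R^d$ has diameter at most $D$, and that $\mu_X$ is not concentrated on the zero set of a nonzero polynomial of degree at most two. There is a constant $C(\mathcal M_X,D)$ such that*
$$
\mathsf{CGW}_\delta\le C(\mathcal M_X,D)\,\mathsf{CCOT}_\delta
$$
*for all $\delta>0$ and all $\mathcal M_Y$ in $\mathbb R^d$ of diameter at most $D$.*

*Proof.* By compactness, there is $\kappa>0$ such that $\mu_X\{|f|\ge\kappa\sup_{\mathbb B}|f|\}\ge\kappa$ for all $f$ of degree at most two. This condition is invariant under rescaling and implies thickness.

Corollary 3.5 covers $R\le1$, and the bound $\mathsf{CGW}^2\le2$ covers $\varepsilon>\varepsilon_0$. Otherwise, intersecting events as above and using (5.4) gives $\sup_{\mathbb B}|f|\lesssim\varepsilon R$. Hence $|\nabla f|\lesssim\varepsilon$ on $\mathbb B$. By (5.5), $V\lesssim\varepsilon$, and (5.7) concludes the proof. $\square$

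### 5.2. The Upper Bound

*Proof of the upper bound in Theorem 5.2.* Let $R$ be large and put $w=w_d(R)$, so that $w^3\ge R$. Take an $\varepsilon$-triple satisfying (4.3). We may assume $\varepsilon\le\varepsilon_0$ and apply Lemma 5.3. By (5.7), it suffices to derive a contradiction from
$$
V_1:=\min(V,1)\ge L\varepsilon w\tag{5.8}
$$
for a sufficiently large $L=L(d,\kappa)$. The constants below do not depend on $L$. Since $V^2\lesssim\varepsilon R\le w^2/L$, we may assume $V\le w/4$.

**Step 1: A normal coordinate.** Put $\psi=f/V$. By (5.5), $\sup_{\mathbb B}|\nabla\psi|\asymp1$. Since $\nabla\psi$ is affine, its derivative is $O(1/R)$, and $\psi$ is $O(1)$-Lipschitz on any fixed multiple of $\mathbb B$.

By (5.2), there are a unit vector $e$ and a constant $c>0$ such that the convex set
$$
H=\{\partial_e\psi\ge c\}
$$
has $\mu_X(H)\ge\kappa/2$. By (5.5), $|v|\gtrsim V$ on $H\cap X$.

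Let $Sx=T^{-1}T'x=x-G^{-1}v(x)$. Taylor expansion, (5.5), and $V^2/R\lesssim\varepsilon$ give
$$
\psi(x)-\psi(Sx)=\frac{2|v(x)|^2}V+O(\varepsilon)\qquad(x\in X).\tag{5.9}
$$

**Step 2: The marginal condition forces $\psi$ to spread out.** Let $w\le\rho\le R$. Tile $e^\perp$ by cubes of side $\rho$, and extend each cube to a tube $Q$ parallel to $e$. Only $O((R/\rho)^{d-1})$ tubes meet $X$, and we discard the others. Put
$$
\alpha_Q=\mu_X(H\cap Q),\qquad\beta_Q=\sup_{t\in\mathbb R}\mu_X\big(H\cap Q\cap\{|\psi-t|\le w/2\}\big).
$$

Let $\tau$ be truncation to $[-w,w]$, and let $\chi_Q=(1-\operatorname{dist}(\cdot,Q)/\rho)_+$. For arbitrary numbers $t_Q$, consider
$$
\varphi=\sum_Q\chi_Q\,\tau(\psi-t_Q).
$$
The supports of the $\chi_Q$ have bounded overlap. Hence $|\varphi|\lesssim w$, and $\varphi$ is $O(1)$-Lipschitz on any fixed multiple of $\mathbb B$.

By (5.4), $T^{-1}y=x+O(\theta)$ and $T^{-1}y'=Sx+O(\theta)$. The laws of these two points differ by at most $\varepsilon$ in total variation. Therefore
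$$
\mathbb E[\varphi(x)-\varphi(Sx)]\lesssim\varepsilon w+\mathbb E\min(\theta,w)\lesssim\varepsilon w.\tag{5.10}
$$
On the other hand,
$$
\varphi(x)-\varphi(Sx)\ge\sum_Q\chi_Q(x)\Big[\tau(\psi(x)-t_Q)-\tau(\psi(Sx)-t_Q)\Big]-C\frac{Vw}\rho.
$$
By (5.9), each bracket is at least $-C\varepsilon$. If $x\in H\cap Q$ and $|\psi(x)-t_Q|\le w/2$, the bracket indexed by $Q$ is at least $cV$. Taking expectations, using (5.10), and optimizing the $t_Q$, we obtain
$$
\sum_Q\beta_Q\lesssim\frac{\varepsilon w}V+\frac w\rho\le\frac1L+\frac w\rho.
$$
Thus there is $\Lambda=\Lambda(d,\kappa)\ge1$ such that $\sum_Q\beta_Q\le\kappa/4$ whenever $L\ge\Lambda$ and $\Lambda w\le\rho\le R$.

Let $\mathcal E_\rho$ be the event that independent points $x_1,x_2$ lie in the same set $H\cap Q$ and satisfy $|\psi(x_1)-\psi(x_2)|>w/2$. Since $\sum_Q(\alpha_Q-\beta_Q)\ge\kappa/4$, Cauchy-Schwarz gives
$$
\mathbb P(\mathcal E_\rho)\ge\sum_Q\alpha_Q(\alpha_Q-\beta_Q)\ge\sum_Q(\alpha_Q-\beta_Q)^2\gtrsim(\rho/R)^{d-1}.\tag{5.11}
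$$

**Step 3: Spreading causes distortion.** Work on $\mathcal E_\rho$, and write $h=|\psi(x_1)-\psi(x_2)|$. Since $\psi$ is quadratic,
$$
\psi(x_1)-\psi(x_2)=\Big\langle\nabla\psi\Big(\frac{x_1+x_2}2\Big),x_1-x_2\Big\rangle.
$$
The midpoint lies in $H$, and the component of $x_1-x_2$ perpendicular to $e$ is $O(\rho)$. Consequently
$$
h\lesssim|x_1-x_2|\lesssim\rho+h.
$$
Moreover, $V\le w/4\le h/2$. By (5.6),
$$
\big||Tx_1-T'x_2|^2-|x_1-x_2|^2\big|\ge\tfrac12Vh-C\varepsilon|x_1-x_2|.
$$
The sum of the two distances on the left is $O(|x_1-x_2|+V)=O(|x_1-x_2|)$. Dividing by it and applying (5.4), we find
$$
W:=\Delta(Z_1,Z_2)+\theta(Z_1)+\theta(Z_2)\gtrsim\frac{Vh}{\rho+h}\gtrsim\frac{V_1w}\rho\qquad\text{on }\mathcal E_\rho.
$$

We have $\mathbb E\,\ell(W)\lesssim\varepsilon^2$ and $\mathbb E\,\ell(W)=\int_0^12t\,\mathbb P(W\ge t)\,dt$. Applying (5.11) at every admissible $\rho$ gives, for large $R$,
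$$
\varepsilon^2\gtrsim V_1^2\int_{\Lambda w}^R\Big(\frac w\rho\Big)^2\Big(\frac\rho R\Big)^{d-1}\frac{d\rho}\rho\gtrsim V_1^2\,\Phi_d(w/R)\gtrsim\frac{V_1^2}{w^2}.
$$
By (5.8), the right side is at least $L^2\varepsilon^2$. This is a contradiction for large $L$. $\square$

### 5.3. The Lower Bound

*Proof of the lower bound in Theorem 5.2.* Let $n=\lfloor w_d(R)\rfloor$ and $r_0=R/4$, with $R$ large enough that $3\le n\le r_0$. Write $\lambda_r$ for the uniform probability measure on the sphere of radius $r$ about the origin. Put $p_j=\frac2n\sin^2(\pi j/n)$ and
$$
\mu_X=\sum_{j=0}^{n-1}p_j\lambda_{r_0+j+1/2},\qquad\mu_Y=\sum_{j=0}^{n}p_j\lambda_{r_0+j}.
$$
Let $X$ and $Y$ be the unions of the spheres appearing in these sums. Both measures have mass one, and all radii lie in $[R/4,R/2]$. Hence both diameters are at most $R$, and $\mathcal M_X$ is $\kappa_d$-thick for a constant $\kappa_d>0$.

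**Step 1: CCOT is small.** Let $\sigma'$ be the coupling which moves each point radially inward by $\frac12$. Let $\pi_j$ be the radial coupling of $\lambda_{r_0+j+1/2}$ with $\lambda_{r_0+j+1}$, for $0\le j<n$. Then $(\sum_jp_j\pi_j,\sum_jp_{j+1}\pi_j)$ is a semi-coupling. Its geometric mean $\sigma$ has mass
$$
\sum_{j=0}^{n-1}\sqrt{p_jp_{j+1}}=\cos(\pi/n).
$$

In (4.1), replacing $(r,s)$ by $(r+\frac12,s-\frac12)$ changes the squared distance by $O(n)$, because $|r-s|\le n$. The distance itself therefore changes by $O\big(n/(R|u-u'|)\big)$. Under $\sigma\otimes\sigma'$, after normalization, the directions $u,u'$ are independent and uniform. In particular, $\mathbb P(|u-u'|\le t)\lesssim t^{d-1}$. Using (2.1) and (5.1), we obtain
$$
\mathsf{CCOT}^2\lesssim n^{-2}+\mathbb E\,\ell\Big(\frac n{R|u-u'|}\Big)\lesssim n^{-2}+\Phi_d(n/R)\lesssim w_d(R)^{-2}.\tag{5.12}
$$

**Step 2: No rigid motion aligns the spheres.** We claim that every Euclidean isometry $g$ satisfies
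$$
\int\ell\big(\operatorname{dist}(gx,Y)\big)\,d\mu_X(x)\gtrsim1.\tag{5.13}
$$
By rotational symmetry, we may assume $gx=x+a$. If $|a|\le\frac14$, all these distances are at least $\frac14$.

Otherwise, consider a sphere of $X$ of radius $r$, and let $t$ be the cosine of the angle between $x$ and $a$. The law of $t$ has density bounded below on $[-\frac12,\frac12]$. On this interval, the function
$$
t\longmapsto|x+a|=\sqrt{r^2+|a|^2+2r|a|t}
$$
has derivative comparable to $\min(r,|a|)\ge\frac14$. For $0<\beta<\frac12$, the set of $t$ at which it lies within $\beta$ of $r_0+\mathbb Z$ therefore has length $O(\beta)$. A small constant $\beta$ proves (5.13).

**Step 3: CGW is bounded below.** Let $\varepsilon>C\cdot\mathsf{CGW}$, and suppose $\varepsilon\le\varepsilon_0$. Lemma 4.3 gives an $\varepsilon$-triple with $y=y'$. Apply Lemma 5.3, after translating $X$ to contain the origin.

By (5.4), $|v(x)|\lesssim\theta$, and (5.2) then gives $V\lesssim\varepsilon$. Thus $\|G-G'\|\lesssim\varepsilon/R$, and (5.3) yields $\|G^\top G-I\|\lesssim\varepsilon/R$. By polar decomposition, $T$ is within $O(\varepsilon)$ of an isometry $g$ on $X$. Hence $\mathbb E\,\ell(|y-gx|)\lesssim\varepsilon^2$, and (5.13) forces $\varepsilon\gtrsim1$.

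We conclude that $\mathsf{CGW}\gtrsim1$. Together with (5.12), this proves $\mathsf{Gap}_{d,\kappa}(R)\gtrsim w_d(R)$. $\square$

**Remark 5.5 (Kullback-Leibler Penalties).** The example also applies to the unbalanced GW divergence of [11], with squared loss and tensorized KL penalties. Its two-plan relaxation is Unbalanced Co-Optimal Transport [13]. For the plans $\sigma,\sigma'$ above, the KL terms sum to $2-2\cos(\pi/n)$. Every distance error is at most $1$, so the relaxed objective is $O(w_d(R)^{-2})$, as in (5.12).

By [11], the unrelaxed objective is at least the squared conic distance for $\Omega(z)=e^{-z^2/2}$ and $2\delta=1$. Step 3 applies to this profile, since it uses only $1-\Omega\asymp\ell$. This relaxation therefore also has an unbounded gap on planar data.

**Remark 5.6 (The Role of Thickness).** Without thickness, Theorem 5.2 and Corollary 3.5 place the worst-case ratio in $\mathbb R^d$, $d\ge2$, between constant multiples of $w_d(R)$ and $R$. We have not determined whether nearly flat data can exceed the rate $w_d(R)$.
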